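# Certified Parameter Ordering in Combining Arbitrarily Many Studies with Gaussian Estimates

Claude

*Autonomous unpublished manuscript*

**Summary.** Fusion methods for combining studies sort the study-specific estimates and cut the sorted list into groups. With many studies the estimated ordering may be wrong, and one needs to know which cuts to believe. For Gaussian estimates with a known but otherwise arbitrary covariance matrix, we give a procedure that certifies cuts with familywise error at most $\alpha$ for every parameter value. No separation condition is assumed. The critical value is computed from the observed gaps. It is bounded in probability by a function of the total number $B$ of parameter groups, whatever the number of studies, and $B$ need not be known. The bound is $(2\log B)^{1/2}+o(1)$ when within-group covariance matrices have bounded condition numbers, and twice this in general. The method rests on a dimension-free inequality for the distance between the largest and the $(r+1)$th largest of any finite family of Lipschitz null statistics. Lower bounds over all procedures show that its leading constants are optimal in two limits: many groups at a fixed level, and a single prominent gap at a vanishing level. In the second limit the optimal exponent is $(2\sqrt2-1)/4$ in place of the usual $1/2$. For independent studies we also give a simple finite-sample rule.

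**Key words:** Data integration; Familywise error; Gaussian isoperimetry; Parameter fusion; Rank verification; Transport inequality.

## 1. Introduction

This article studies what can be inferred about the ordering and grouping of regression coefficients when many studies are combined. Pooling studies that share a coefficient improves precision, and a reported difference between groups of regions or hospitals may prompt a change of policy. Both uses depend on where the list of studies is divided.

Wang, Wang, and Song (2016) observed that testing all patterns of common coefficients in $K$ studies with $p$ covariates carries a heavy multiplicity burden. Their fused lasso with the adaptation of parameter ordering (FLAPO) compares only neighbors in an estimated ordering. They proved its oracle property with $K$ and $p$ fixed, where the ordering is eventually correct, and asked whether the ordering can be recovered as the number of parameters grows. Related fusion methods include those of Ke, Fan, and Wu (2015), Tang and Song (2016), and Stokell, Shah, and Tibshirani (2021). Their recovery guarantees require distinct coefficients to be well separated, which the analyst does not know in advance.

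Rank verification needs no such assumption. Cutting sorted means at large gaps goes back to Tukey (1949). Gutmann and Maymin (1987) and Hung and Fithian (2019) showed that the top position can be verified by an unadjusted test, but the stepwise extension stops at the first nonsignificant gap. Goldwasser, Fithian, and Hooker (2025) allowed unequal variances. Sood (2025) proved that a cut at one prespecified position needs no adjustment under any Gaussian covariance. Applying that result at every position with a union bound gives a critical value near $\{2\log(Kp)\}^{1/2}$, even if there are only two groups. To our knowledge this is the best published guarantee for all cuts under arbitrary covariance.

We show that the number of studies can be removed from the adjustment while keeping error control at every parameter value. A constant critical value cannot do this (Proposition 1). The reason it is possible at all is that a large spurious gap is accompanied by many other spurious gaps. With high probability, the largest exceeds the $(r+1)$th largest by at most about $(2\log r)^{1/2}$. The observed gaps can therefore calibrate one another.

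Several earlier ideas are related. Zhao, Small, and Su (2019) and Ellis, Pecanka, and Goeman (2020) correct only for the $p$-values that pass a screen, under independence or special forms of dependence. Zrnic and Fithian (2024) restrict attention to plausible targets using a preliminary simultaneous region, whose width grows with the dimension. The preprint *Adapting to effective multiplicity in the winner's curse problem* (2026) uses the distance from the winner to the $(r+1)$th estimate to form an interval for the winner's mean. Our statistics differ from these in being nonlinear, exponentially many, and arbitrarily dependent. Our proofs use the transport inequality of Fathi (2018) and a Gaussian version of the packing argument of Blichfeldt (1929), known in coding theory through the Johnson and Elias–Bassalygo bounds.

Section 2 formulates the problem and Section 3 gives the algorithm. Section 4 states the results. Section 5 revisits the HIV surveillance example, and Section 6 concludes. All proofs are in the Supplementary Materials (Section 7).

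## 2. Formulation and Method

Let $\beta^0_{k,l}$ be the coefficient of covariate $l=1,\dots,p$ in study $k=1,\dots,K$. Let $\beta^*_{k,l}$ be an initial estimate, obtained for example from study-specific estimating equations. We work in the normal model for these estimates.

**Assumption 1.** $\boldsymbol\beta^*\sim N(\boldsymbol\beta^0,\boldsymbol\Sigma)$, where $\boldsymbol\Sigma$ is known and $s_{kk',l}=\mathrm{sd}(\beta^*_{k,l}-\beta^*_{k',l})>0$ for $k\ne k'$.

Any dependence between covariates or between studies is allowed, and $\boldsymbol\Sigma$ may be singular. A *group* is a maximal set of studies sharing the coefficient of a given covariate. Let $B$ be the number of groups, summed over covariates.

A *cut* is a pair $(l,S)$, where $S$ is a nonempty proper subset of the studies. It is *genuine* if
$$\min_{k\in S}\beta^0_{k,l}>\max_{k'\notin S}\beta^0_{k',l},$$
and *spurious* otherwise. Thus a cut is spurious if it separates even one tied pair or reverses even one untied pair. The genuine cuts together determine the groups and their order. The familywise error of a procedure is the probability that it certifies a spurious cut.

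The evidence for a cut is its weakest pairwise comparison,
$$T_{l,S}=\min_{k\in S,\,k'\notin S}Z_{kk',l},\qquad Z_{kk',l}=\frac{\beta^*_{k,l}-\beta^*_{k',l}}{s_{kk',l}}. \tag{1}$$
Almost surely, $T_{l,S}$ is positive for exactly the $(K-1)p$ cuts along the estimated orderings. These are the positions that FLAPO penalizes. Sort their statistics as $T_{(1)}\ge T_{(2)}\ge\cdots$, and put $T_{(j)}=0$ for $j>(K-1)p$.

We certify a cut when its statistic stands far enough above those ranked below it. Define
$$\nu=\frac{2\sqrt2-1}{4}\approx0.457,\qquad \psi(r,d)=\min\left\{3d\sqrt r\,e^{-d^2/4},\ 4rd^2e^{-\nu d^2}\right\}.$$
Fix $\alpha\in(0,1)$. For $r=2^i$, $i=0,1,\dots$, let $d_r>2$ be the unique solution of
$$\psi(r,d_r)=\frac{\alpha}{(i+1)(i+2)}. \tag{2}$$
These constants do not involve $K$, $p$ or $\boldsymbol\Sigma$. The two terms of $\psi$ give, respectively,
$$d_r\le(2\log r)^{1/2}+o(1)\quad(r\to\infty,\ \alpha\text{ fixed}),\qquad d_r^2\sim\nu^{-1}\log(1/\alpha)\quad(\alpha\to0,\ r\text{ fixed}). \tag{3}$$

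## 3. Implementation

Step 1: Sort the estimates for each covariate and compute $T_{(1)},T_{(2)},\dots$.

Step 2: Compute the nonincreasing critical values
$$c_j=\min_{r=1,2,4,\dots}\{T_{(j+r)}+d_r\}.$$

Step 3: For $j=1,2,\dots$, certify the cut with statistic $T_{(j)}$ if $T_{(j)}>c_j$. Stop at the first failure.

Step 4: If pooled estimates are wanted, refit the model with coefficients held equal between consecutive certified cuts.

Only $r\le2Kp$ matters in Step 2, and running minima give all the statistics in $O(pK^2)$ operations. Step 4 amounts to using the FLAPO fusion penalty with weight zero at certified cuts and infinite weight elsewhere.

## 4. Theoretical Properties

Assumption 1 is in force for all statements about cuts. Write $\Phi$ for the standard normal distribution function and $\bar\Phi=1-\Phi$. We first explain why the smaller gaps must be consulted.

**PROPOSITION 1.** *For every $c>0$ there is a model with $p=1$ and independent unit-variance estimates in which, with probability at least $1/3$, exactly one cut has $T_{l,S}>c$ and that cut is spurious.*

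The proof is in Section 7.2. Thus it is not enough to adjust for the number of cuts reported. Our main result is the following inequality, which is not specific to cuts.

**THEOREM 1.** *Let $g$ be a standard Gaussian vector of any dimension. Let $f_1,\dots,f_N$ be $1$-Lipschitz functions with $\mathrm{pr}\{f_s(g)>t\}\le\bar\Phi(t)$ for all $t\ge0$. Let $F_j$ be the $j$th largest of the values $\max\{f_s(g),0\}$, with $F_j=0$ for $j>N$. Then, for every integer $r\ge1$ and every $d\ge2$,*
$$\mathrm{pr}(F_1>F_{r+1}+d)\le\psi(r,d).$$

The proof is in Section 7.3. Neither $N$ nor the dimension appears in the bound. This yields validity of the algorithm, together with confidence bounds for the sizes of the gaps.

**THEOREM 2.** *For all $K$, $p$, $\boldsymbol\beta^0$ and $\boldsymbol\Sigma$:*

*(a) The procedure of Section 3 has familywise error at most $\alpha$.*

*(b) Let $\delta_{l,S}=\max\{0,\ \min_{k\in S}\beta^0_{k,l}-\max_{k'\notin S}\beta^0_{k',l}\}$. With probability at least $1-\alpha$, simultaneously for all cuts,*
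$$\delta_{l,S}\ge\min_{k\in S,\,k'\notin S}\left(\beta^*_{k,l}-\beta^*_{k',l}-c_1s_{kk',l}\right).$$

The proof is in Section 7.4. Because the guarantee covers all cuts at once, it can be used to check the cuts selected by FLAPO at any tuning parameter, however chosen.

The next result shows that the critical value adapts to the unknown number of groups.

**THEOREM 3.** *Fix $\alpha,\epsilon\in(0,1)$.*

*(a) There is a number $c(B)$, depending only on $B$, $\alpha$ and $\epsilon$, such that $\mathrm{pr}\{c_1\le c(B)\}\ge1-\epsilon$ in every model with $B$ groups. As $B\to\infty$, $c(B)\le2(2\log B)^{1/2}+o(1)$.*

*(b) Suppose the covariance matrix of the estimates within each group has condition number at most a fixed $\kappa$. Then $c(B)$, now also depending on $\kappa$, can be chosen with $c(B)\le(2\log B)^{1/2}+o(1)$.*

The proof is in Section 7.5. Every cut with statistic above $c_1$ is certified, so Theorems 2 and 3 give the following.

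**COROLLARY 1.** *Suppose that, with probability at least $1-\epsilon$, all genuine cuts have statistics above $c(B)$. Then, with probability at least $1-\alpha-2\epsilon$, the groups and their ordering are recovered exactly, and Step 4 returns the oracle estimator.*

The estimated ordering is correct precisely when all genuine cuts have positive statistics. Certifying the ordering and the groups therefore costs an additional $c(B)$ standard errors, however many studies there are.

For example, take $p=1$, independent estimates with variance $\sigma^2$, $K\to\infty$ and $\log B=o(\log K)$. With probability tending to one, all estimation errors are at most $\sigma(2\log K)^{1/2}$ in absolute value. Let $\alpha$ and $\epsilon$ tend to zero slowly. A separation of $(2+\eta)\sigma(2\log K)^{1/2}$ between groups, for any fixed $\eta>0$, then gives certified recovery with probability tending to one. With $2-\eta$ in place of $2+\eta$, the estimates from two groups of size $K/2$ interleave, so the estimated ordering is itself wrong. For these two groups, the union bound over positions needs the constant $2+\sqrt2$.

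Neither constant in (3) can be improved by another procedure. Call a cut *$d$-prominent* if its statistic exceeds $T_{(2)}+d$ with probability at least $3/4$.

**THEOREM 4.** *(a) Take $p=1$ and independent estimates of variance $1/2$, forming $m$ sufficiently distant pairs. One pair, chosen uniformly at random, has coefficients that differ by $(2\log m)^{1/2}+h$, and the other pairs are tied. As $m\to\infty$ with $h$ and $\alpha$ fixed, our procedure certifies the cut within the untied pair with probability at least $\Phi(h)-o(1)$. No procedure with familywise error at most $\alpha$ for every $\boldsymbol\beta^0$ does so with probability above $\Phi(h)+\alpha+o(1)$.*

*(b) Our procedure certifies any $d_1$-prominent cut with probability at least $3/4$, and $\alpha=\exp[-\{\nu+o(1)\}d_1^2]$ as $\alpha\to0$. Conversely, for every large $d$ there are $K$, $p$ and $\boldsymbol\Sigma$ with the following property. Suppose a procedure certifies each genuine $d$-prominent cut with probability at least $1/2$, for every $\boldsymbol\beta^0$. Then its familywise error is at least $\exp[-\{\nu+o(1)\}d^2]$ for some $\boldsymbol\beta^0$. The exponent $\nu$ in Theorem 1 is also best possible.*

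The proof is in Section 7.6. For independent studies there is a simpler rule with much smaller numerical constants.

**THEOREM 5.** *Fix one covariate, and suppose its estimates are independent with arbitrary positive variances. Fix $\tau\in(0,1)$. Let $R$ be the number of adjacent pairs in the estimated ordering whose two-sided Wald $p$-value is below $\tau$. Certify every cut satisfying*
$$2\bar\Phi(T_{l,S})<\frac{\alpha\tau}{R+4}.$$
*For every $K$ and $\boldsymbol\beta^0$, the expected number of spurious cuts certified is at most $\alpha$. If the variances differ by a factor of at most $\kappa$, then $E(R)\le C_{\kappa,\tau}B$.*

The proof is in Section 7.7.

We end with a remark on approximate normality. Suppose the computed Wald statistics $\hat Z$ can be coupled with those of a model satisfying Assumption 1 with the same $\boldsymbol\beta^0$. Suppose that $|\hat Z-Z|\le\eta(1+|Z|)$ for all pairs with probability at least $1-\epsilon$, where $\eta\le1/3$. Then replacing $c_j$ by $(1+3\eta)c_j+3\eta$ keeps the familywise error at most $\alpha+\epsilon$; see Section 7.4.

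## 5. Illustration with the HIV Surveillance Estimates

Table 2 of Wang et al. (2016) reports bias-corrected effects of needle sharing in five regions. We recover standard errors from its confidence intervals and treat the estimates as independent and normal.

| Region | D | E | C | B | A |
|---|---|---|---|---|---|
| Estimate | −0.0545 | 0.3247 | 0.6237 | 0.7829 | 0.7834 |
| Standard error | 0.0570 | 0.0415 | 0.0653 | 0.1186 | 0.0738 |

From left to right, the four cut statistics are 5.38, 3.65, 1.18 and 0.00. With $\tau=0.3$ we have $R=3$, and Theorem 5 gives the critical value 3.07 at $\alpha=0.05$. This certifies $\mathrm D<\mathrm E<\{\mathrm A,\mathrm B,\mathrm C\}$, in agreement with the published grouping.

With only five regions, the union bound over positions has the smaller critical value, 2.50. Theorem 5 is better once $K-1>(R+4)/\tau$. With 1000 centers and the same $R$, it would still use 3.07, whereas the union bound would use 4.06.

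## 6. Concluding Remarks

For Gaussian estimates, the multiplicity involved in certifying a parameter ordering can be read from the observed gaps. It is controlled by the number of groups, even when that number is unknown and the number of studies is unbounded.

Theorem 1 applies to other testing problems as well. For one-sided $z$-tests with any correlation matrix, let $r$ be the least power of two that is at least the number of positive scores. Rejecting the hypotheses whose scores exceed $d_r$ controls the familywise error.

There are several limitations. The constants $d_r$ are conservative at ordinary problem sizes, so Theorem 5 is the practical choice for independent studies. We have not found the exact exponent when $\log r$ and $\log(1/\alpha)$ are of the same order. We have not derived conditions under which estimating equations satisfy the coupling of Section 4 as $K$ grows. Finally, the absence of a certified cut does not establish that coefficients are equal.

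## 7. Supplementary Materials

### 7.1 Gaussian tools

Let $\gamma$ be standard Gaussian measure, and let $A^\rho$ be the open $\rho$-neighborhood of a set $A$. The letter $C$ denotes absolute constants.

The isoperimetric inequality (Borell, 1975) states that
$$\gamma(A)=\bar\Phi(x)\quad\Longrightarrow\quad\gamma(A^\rho)\ge\bar\Phi(x-\rho). \tag{4}$$
If $f$ is $1$-Lipschitz and $t>0$, then $\{f>t\}^t\subset\{f>0\}$. Hence
$$\gamma(f>0)\le\bar\Phi(x)\quad\Longrightarrow\quad\gamma(f>t)\le\bar\Phi(x+t). \tag{5}$$
We also use the concentration bound $\gamma(V\le EV-t)\le e^{-t^2/(2L^2)}$ for $L$-Lipschitz $V$. Since $e^{x^2/2}\bar\Phi(x)$ is decreasing,
$$\bar\Phi(x+t)\le\bar\Phi(x)e^{-xt-t^2/2},\qquad t\ge0. \tag{6}$$

Let $H(\mu)$ be relative entropy with respect to $\gamma$, and let $W_2$ be the quadratic Wasserstein distance. Fathi (2018) proved that $W_2^2(\mu,\mu')\le2H(\mu)+2H(\mu')$ whenever $\mu$ has mean zero.

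For general means $m$ and $m'$, translate $\mu$ to a centered measure $\mu_0$. Then $H(\mu_0)=H(\mu)-|m|^2/2$ and $W_2^2(\mu,\mu')=W_2^2(\mu_0,\mu')+|m|^2-2\langle m,m'\rangle$. Therefore
$$W_2^2(\mu,\mu')\le2H(\mu)+2H(\mu')-2\langle m,m'\rangle. \tag{7}$$

Finally, write $\boldsymbol\beta^*=\boldsymbol\beta^0+\boldsymbol\Sigma^{1/2}g$. Each $Z_{kk',l}$ is affine in $g$ with a gradient of unit length, so every cut statistic is $1$-Lipschitz.

### 7.2 Proof of Proposition 1

Put $w=c\sqrt2$. A statistic exceeds $c$ exactly when the corresponding gap exceeds $w$.

Take $w'\in(w,2w)$ and $n$ independent standard normal points. The window $(-w'/2,w'/2)$ contains at most one maximal empty interval longer than $w$. Let $q$ be the probability that there is one. Let $q'$ be the probability that there is one and it has some of the $n$ points on each side. As $w'\downarrow w$,
$$q\to q_n=\{2\bar\Phi(w/2)\}^n,\qquad q'\to(1-2^{1-n})q_n.$$
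Set $N=\lfloor1/q_n\rfloor$. Since $e^{-1}>1/3$, we can fix $n$ large and then $w'$ close to $w$ so that $Nq'(1-q)^{N-1}>1/3$.

Now take $N+1$ groups of $L$ studies each, with consecutive means $2(2\log L)^{1/2}+w'$ apart. Put a group of $n$ studies midway between each consecutive pair. As $L\to\infty$, the extremes of $L$ standard normal observations are $\pm(2\log L)^{1/2}+o_p(1)$, and their largest spacing is $o_p(1)$. In the limit, the large groups therefore leave $N$ independent copies of the window above. The probability that exactly one gap exceeds $w$, and that this gap separates tied studies, has limit inferior at least $Nq'(1-q)^{N-1}$. ∎

### 7.3 Proof of Theorem 1

Write $h=F_{r+1}$, which is nonnegative and $1$-Lipschitz. Let $A=\{F_1>h+d\}$ and $a=\gamma(A)$. We may assume $a>0$.

For $y\in A$, let $s(y)$ be the smallest index maximizing $f_s(y)$. The sets $A_s=\{y\in A:s(y)=s\}$ partition $A$. Since $f_s>d$ on $A_s$,
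$$\gamma(A_s)\le\bar\Phi(d). \tag{8}$$

For any $x$, the list $\mathcal L(x)=\{s:f_s(x)>h(x)\}$ has at most $r$ members. For every $x$ and every $y\in A$,
$$|x-y|\ge h(y)-h(x)+d\,\mathbf 1\{s(y)\notin\mathcal L(x)\}. \tag{9}$$
Indeed, if $s=s(y)\notin\mathcal L(x)$, then $|x-y|\ge f_s(y)-f_s(x)\ge h(y)+d-h(x)$. Otherwise (9) is the Lipschitz property of $h$.

*The first bound.* Put $u=3d\sqrt r\,e^{-d^2/4}$ and $M=\lceil2rd^2\rceil\le3rd^2$. We may assume $u<1$. If $a<M\bar\Phi(d)$, then $a\le3rd^2e^{-d^2/2}\le u^2\le u$. Suppose therefore that $a\ge M\bar\Phi(d)$, and let $\mu=\gamma(\cdot\mid A)$. By (8), $\mu(A_s)\le1/M$ for all $s$.

Lay intervals of lengths $\mu(A_s)$ end to end in $[0,1]$, omitting those of length zero. Put $s$ in bundle $j$ if its interval starts in $[(j-1)/M,j/M)$. This gives at most $M$ nonempty bundles. Let $U_j$ be the union of the $A_s$ in bundle $j$. Then $w_j=\mu(U_j)\le2/M$. With $\mu_j=\gamma(\cdot\mid U_j)$, we have $\mu=\sum_jw_j\mu_j$.

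Draw $J$ with probabilities $w_j$. Given $J=j$, draw $(X,Y)$ from an optimal coupling of $\mu$ and $\mu_j$. Then $X$ is independent of $J$, and both $X$ and $Y$ have law $\mu$.

The index $s(Y)$ belongs to bundle $J$, whereas $\mathcal L(X)$ meets at most $r$ bundles. By independence, $\mathrm{pr}\{s(Y)\in\mathcal L(X)\}\le2r/M$. Since $Eh(X)=Eh(Y)$, taking expectations in (9) gives $E|X-Y|\ge d(1-2r/M)$. Hence
$$E|X-Y|^2\ge d^2-4rd^2/M\ge d^2-2.$$

Let $m$ and $m_j$ be the means of $\mu$ and $\mu_j$. Then $\sum_jw_j\langle m,m_j\rangle=|m|^2\ge0$. Also $H(\mu)=\log(1/a)$ and $H(\mu_j)=\log\{1/(aw_j)\}$. By (7),
$$E|X-Y|^2=\sum_jw_jW_2^2(\mu,\mu_j)\le4\log\frac1a+2\sum_jw_j\log\frac1{w_j}\le4\log\frac1a+2\log M.$$
The last two displays give $a\le(eM)^{1/2}e^{-d^2/4}\le u$.

*The second bound.* Put $\rho=d/\sqrt2-1/d>0$. Suppose a point $x$ lies in $n\ge1$ of the sets $A_s^\rho$. For each of these indices choose $y_s\in A_s$ with $|y_s-x|<\rho$.

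At most $2rn$ ordered pairs $(s,s')$ satisfy $s'\in\mathcal L(y_s)$ or $s\in\mathcal L(y_{s'})$. For any other pair, adding (9) in both directions gives $|y_s-y_{s'}|\ge d$. Thus
$$(n^2-2rn)d^2\le\sum_{s,s'}|y_s-y_{s'}|^2=2n\sum_s|y_s-x|^2-2\Big|\sum_s(y_s-x)\Big|^2\le2n^2\rho^2.$$
Since $2\rho^2/d^2=(1-\sqrt2/d^2)^2\le1-\sqrt2/d^2$, we obtain $n\le\sqrt2\,rd^2$. Integrating over $x$ gives
$$\sum_s\gamma(A_s^\rho)\le\sqrt2\,rd^2.$$

By (8), each $A_s$ of positive measure has $\gamma(A_s)=\bar\Phi(x_s)$ for some $x_s\ge d$. By (4) and (6),
$$\gamma(A_s)\le\gamma(A_s^\rho)e^{-x_s\rho+\rho^2/2}\le\gamma(A_s^\rho)e^{1-\nu d^2}.$$
Summing over $s$ and using $\sqrt2\,e<4$ completes the proof. ∎

### 7.4 Proof of Theorem 2

(a) A spurious cut has a pair $k\in S$, $k'\notin S$ with $\beta^0_{k,l}\le\beta^0_{k',l}$. Its statistic is at most $Z_{kk',l}$, which has nonpositive mean. Theorem 1 therefore applies to the family of all spurious cuts. By (2), with probability at least $1-\alpha$,
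$$F_1\le F_{r+1}+d_r\qquad\text{for all }r=1,2,4,\dots. \tag{10}$$

Suppose some spurious cut is certified. Let $j$ be the first position occupied by a spurious cut in the sorted list. That cut is also certified, and $T_{(j)}=F_1$. All spurious cuts with positive statistics occupy positions $j$ or later, so $F_{r+1}\le T_{(j+r)}$ for every $r$. Then $T_{(j)}>c_j$ contradicts (10).

(b) For every cut, genuine or not, define
$$f_{l,S}=\min_{k\in S,\,k'\notin S}\frac{\beta^*_{k,l}-\beta^*_{k',l}-\delta_{l,S}}{s_{kk',l}}.$$
The pair with the smallest true difference contributes a term with nonpositive mean, so Theorem 1 applies to this family. Moreover $f_{l,S}\le T_{l,S}$, and so $F_{r+1}\le T_{(r+1)}$. On the event (10) for this family, every $f_{l,S}$ is at most $c_1$. This is the stated inequality. ∎

For the remark on approximate normality, the coupling gives
$$(1-\eta)Z_+-\eta\le\hat Z_+\le(1+\eta)Z_++\eta,$$
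where $Z_+=\max(Z,0)$. These inequalities pass to minima and to order statistics. On the event (10) and the coupling event,
$$\hat F_1\le(1+\eta)\left(\frac{\hat F_{r+1}+\eta}{1-\eta}+d_r\right)+\eta\le(1+3\eta)(\hat F_{r+1}+d_r)+3\eta.$$
The argument for (a) now applies.

### 7.5 Proof of Theorem 3

Let $R(t)$ count the cuts with statistic above $t>0$. If $R(t)\le r$ and $r$ is a power of two, then $c_1\le t+d_r$.

For a group $G$, let $R_G(t)$ be the same count computed from the studies in $G$ alone. A cut with statistic above $t$ that divides $G$ restricts to a cut of $G$ with statistic above $t$. Each of the $R_G(t)+1$ pieces of $G$ therefore lies within one piece of the full ordering. Counting pieces gives
$$R(t)\le\sum_G\{1+R_G(t)\}. \tag{11}$$

(a) Label the members of $G$ so that, for every $k$, member $k$ has the largest estimate among members $1,\dots,k$ with probability at most $1/k$. This is possible by assigning labels from the last backwards, each time choosing the remaining member least likely to be largest. Differences within $G$ are centered, so member $k$ is smallest with the same probability.

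Suppose a cut of $G$ has statistic above $t$. Let $k$ be the first member on the opposite side from member 1. It lies more than $t$ standard errors above all its predecessors, or more than $t$ standard errors below them all. Define $x_k$ by $\bar\Phi(x_k)=1/k$. By (5) and (6), for $t\ge1$,
$$\mathrm{pr}\{R_G(t)>0\}\le2\sum_{k\ge2}\bar\Phi(x_k+t)\le2e^{-t^2/2}\sum_{k\ge2}\frac{e^{-x_k}}k\le Ce^{-t^2/2}.$$
The series converges because $x_k\sim(2\log k)^{1/2}$.

Take $t=\{2\log(CB/\epsilon)\}^{1/2}$, with $C\ge2$. By (11), $R(t)\le B$ with probability at least $1-\epsilon$. Let $r$ be the power of two in $[B,2B)$ and set $c(B)=t+d_r$. The claim follows from (3).

(b) Let the covariance eigenvalues within $G$ lie in $[\sigma^2,\kappa\sigma^2]$. For a nonempty proper subset $S$ of $G$, let $T_S^G$ be its statistic within $G$. Put $q_S=\mathrm{pr}(T_S^G>0)$ and $j=\min(|S|,|G\setminus S|)$.

Choose $j$ disjoint pairs across the cut. Let $V$ be the sum of the negative parts of their differences. Then $EV\ge j\sigma/\sqrt\pi$, and $V$ is $\sigma(2j\kappa)^{1/2}$-Lipschitz in $g$. Since $T^G_S>0$ implies $V=0$, concentration gives $q_S\le e^{-j/(4\pi\kappa)}$.

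Also $q_S\le1/2$, so $q_S=\bar\Phi(x_S)$ with $x_S\ge0$. Using $\bar\Phi(x)\ge e^{-x^2-C}$, we get $x_S^2\ge j/(4\pi\kappa)-C$. By (5) and (6),
$$\mathrm{pr}(T^G_S>t)\le q_Se^{-tx_S}.$$
The $q_S$ sum to one over the subsets of each fixed size. Thus, for $0<t\le1$,
$$ER_G(t)\le2\sum_{j\ge1}\exp\left[-t\{j/(4\pi\kappa)-C\}_+^{1/2}\right]\le C\kappa/t^2.$$
By (11),
$$ER(t)\le C\kappa B/t^2. \tag{12}$$

Take $t=1/\log(B+2)$, and let $r$ be the least power of two that is at least $C\kappa B/(\epsilon t^2)$. Markov's inequality and (3) give the claim with $c(B)=t+d_r$. ∎

### 7.6 Proof of Theorem 4

(a) Put $c=(2\log m)^{1/2}$ and $\Delta=c+h$. Let $Z_i$ be the difference within pair $i$. Under $P_0$ all pairs are tied. Under $P_i$ the two coefficients in pair $i$ are moved apart symmetrically, so that $Z_i\sim N(\Delta,1)$.

If the pairs are sufficiently distant, the cut within pair $i$ has statistic $Z_i$ with $P_i$-probability tending to one. Theorem 3(b), with $B=m+1$ and $\epsilon$ arbitrary, gives $c_1\le c+o_p(1)$. Our power is therefore at least $\Phi(h)-o(1)$.

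For any other procedure, let $\mathcal E$ be the event that it certifies a cut dividing some pair. Then $P_0(\mathcal E)\le\alpha$. Splitting on whether $Z_i>c$ shows that its average power is at most $\Phi(h)+E_0(W\mathbf 1_{\mathcal E})$, where
$$W=\frac1m\sum_{i=1}^me^{\Delta Z_i-\Delta^2/2}\mathbf 1\{Z_i\le c\}.$$
We have $E_0W\le1$ and, for large $m$,
$$\mathrm{var}_0(W)\le m^{-1}e^{\Delta^2}\bar\Phi(c+2h)\le\frac{e^{-h^2}}{c+2h}\to0.$$
Hence $E_0(W\mathbf 1_{\mathcal E})\le\alpha+o(1)$.

(b) The first assertion follows from $c_1\le T_{(2)}+d_1$ and (3). For the converse, put
$$D=d+3\sqrt d,\qquad b=D-D/\sqrt2,\qquad N=\lfloor e^{b^2/2}\rfloor,\qquad L=\lceil5D^2\rceil.$$
Under $P_0$, let $g_1,\dots,g_N,\xi_0,\dots,\xi_L$ be independent standard normal variables. Define the unit-variance variables
$$U_{ii}=g_i,\qquad U_{ij}=(g_i-g_j)/\sqrt2+D/2\quad(j\ne i).$$

Take $p=N$ and $K=1+N(L+1)$. For covariate $i$, one *anchor* study has estimate zero. The other studies have estimates
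$$U_{ij}+(k+\xi_k)/D,\qquad j=1,\dots,N,\quad k=0,\dots,L.$$
Call the $L+1$ estimates with the same $j$ a *ladder*. All differences within a covariate have positive variance, so Assumption 1 holds. The *anchor cut* of a covariate places all its ladders above its anchor. Under $P_0$ every anchor cut is spurious, because $U_{ii}+\xi_0/D$ has mean zero.

Let $P_i$ shift the mean of $g_i$ to $\theta=D+\sqrt D$. This changes $\boldsymbol\beta^0$ but not $\boldsymbol\Sigma$, and it makes the anchor cut of covariate $i$ genuine. Define the disjoint events
$$A_i=\left\{D\le g_i\le D+2\sqrt D,\ \ \max_{j\ne i}|g_j|\le b,\ \ \max_k|\xi_k|\le\sqrt D\right\}.$$
Since $N\bar\Phi(b)\to0$ and $L\bar\Phi(\sqrt D)\to0$, we have $P_i(A_i)\to1$.

For large $D$, the following statements hold on $A_i$.

1. Every $U_{ij}$ is at least $D$. The anchor cut of covariate $i$ therefore has statistic at least $(D-D^{-1/2})(1+D^{-2})^{-1/2}\ge D-1$.
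2. For $j\ne i$, we have $U_{ji}\le0$. The anchor cut of covariate $j$ therefore has statistic at most 1.
3. A cut dividing a ladder separates two consecutive values of $k$. Its statistic is at most $(1+2\sqrt D)/\sqrt2\le2\sqrt D$.
4. All the $U$ variables lie in $[-2D,2D]$, so every ladder has points on both sides of $5D/2$. A cut with positive statistic that divides no ladder must therefore be an anchor cut.

It follows that, on $A_i$, the anchor cut of covariate $i$ exceeds $T_{(2)}$ by at least $D-1-2\sqrt D>d$. It is thus $d$-prominent under $P_i$.

On $A_i$ we also have
$$\frac{dP_0}{dP_i}=e^{-\theta g_i+\theta^2/2}\ge e^{-D^2/2-CD^{3/2}}.$$
Suppose that, for each $i$, a procedure certifies the anchor cut of covariate $i$ with $P_i$-probability at least $1/2$. Because the $A_i$ are disjoint, its familywise error under $P_0$ is at least
$$N\{1/2-o(1)\}e^{-D^2/2-CD^{3/2}}=\exp[-\{\nu+o(1)\}d^2],$$
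where we used $(D^2-b^2)/2=\nu D^2$.

The same lower bound holds for $P_0(\bigcup_iA_i)$. On that event the spurious cuts satisfy $F_1>F_2+d$, so $\nu$ is also optimal in Theorem 1. ∎

### 7.7 Proof of Theorem 5

Drop the covariate index, and write $Y_k=\beta^*_k$ with variance $\sigma_k^2$. Define $z$ by $2\bar\Phi(z)=\tau$. For $m\ge1$, define $t_m>z$ by $\bar\Phi(t_m)=\alpha\bar\Phi(z)/m$. The rule certifies $S$ when $T_S>t_{R+4}$.

Deleting one study changes $R$ by at most one. This is clear for a study at either end of the list. For an interior study, two adjacent comparisons are replaced by one. If both were significant, so is the new one, by the triangle inequality for standard deviations.

Fix a spurious $S$, and choose $i\in S$ and $j\notin S$ with $\beta^0_i\le\beta^0_j$. Let $R'$ be the count after deleting $i$ and $j$. Then
$$R\le R'+2\le R+4. \tag{13}$$

Let $\mathcal F$ be generated by $Y_i/\sigma_i^2+Y_j/\sigma_j^2$ and all $Y_k$ with $k\ne i,j$. The count $R'$ is $\mathcal F$-measurable. The variable $Z=Z_{ij}$ is independent of $\mathcal F$ and has law $N(-\delta,1)$ for some $\delta\ge0$.

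Given $\mathcal F$, each $Z_{kk'}$ with $k\in S$ and $k'\notin S$ is affine in $Z$. Its slope is $\mathrm{corr}(Z_{kk'},Z)$, which lies in $[0,1]$ because the studies are independent. Hence $T_S$ is a nondecreasing $1$-Lipschitz function of $Z$, and $T_S\le Z$. There is consequently an $\mathcal F$-measurable $v\in[z,\infty]$ such that
$$\{T_S>z\}=\{Z>v\},\qquad\{T_S>t_m\}\subset\{Z>v+t_m-z\}.$$

By log-concavity of $\bar\Phi$, the ratio $\bar\Phi(x+t_m-z)/\bar\Phi(x)$ is nonincreasing in $x$. Since $v+\delta\ge z$,
$$\mathrm{pr}(T_S>t_m\mid\mathcal F)\le\frac\alpha m\,\mathrm{pr}(T_S>z\mid\mathcal F).$$
Taking $m=R'+2$ and using (13) gives
$$\mathrm{pr}(T_S>t_{R+4})\le\alpha E\left[\frac{\mathbf 1\{T_S>z\}}{R'+2}\right]\le\alpha E\left[\frac{\mathbf 1\{T_S>z\}}{\max(R,1)}\right].$$

Each cut with $T_S>z$ passes between a different significant adjacent pair, so there are at most $R$ such cuts. Summing over spurious $S$ proves the first claim.

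If the variances differ by a factor of at most $\kappa$, each significant adjacent pair gives a cut with statistic above $z/\sqrt\kappa$. The second claim follows from (12) with $t=\min(1,z/\sqrt\kappa)$. ∎
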